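# A Short Convergence Proof for Two-component Fast Group-penalized EM under a Corrected Separation Condition

Claude

*Autonomous unpublished manuscript*

**Summary:** Wang, Deng, Mai and Zhang state that their fast group-penalized EM (FGEM) algorithm converges geometrically to within $O(\sqrt{s\log(n)^2\log(p)/n})$ of the true coefficients. The setting is a sparse two-component mixed linear regression with Gaussian predictors, known noise variance, and an approximately sparse start near the truth. We give a short proof of this bound, with the same sample size requirement and no sample splitting, after correcting the separation condition. The printed condition has constants that do not depend on the size of the coefficients. We show that the theorem is then false whenever the initial penalty is determined by the sample size and the initial error. The corrected condition makes the dependence explicit, and it follows from the printed one when the two coefficient vectors point in opposite directions. The proof also covers a penalty held fixed across iterations.

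**Key words:** EM algorithm; Finite mixture model; Group lasso; Stein's identity.

## 1. Introduction

In mixed linear regression (MLR), an unobserved label decides which of several linear models generates the response. When predictors outnumber observations, the model is usually fitted by an expectation-maximization (EM) algorithm with a sparsity penalty (Städler et al., 2010). Wang, Deng, Mai and Zhang, henceforth WDMZ, proposed the FGEM algorithm. It uses a group lasso penalty and gains speed by giving all components the same sample covariance matrix in the M-step. Their Theorem 1 bounds the error of its iterates.

Most analyses of this kind follow Balakrishnan et al. (2017) in showing that a population update contracts and that the sample update stays close to it. Yi and Caramanis (2015) and Zhang et al. (2020) treated sparse MLR using sample splitting and a decreasing penalty. Cai et al. (2019) avoided splitting for Gaussian mixtures. The closest work is Wang, Zhang and Mai (2024), whose proof WDMZ adapt. That argument keeps each iterate's error in a sparse cone, matches the penalty to the current error, and uses tail bounds for suprema of unbounded empirical processes.

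We keep the population–sample framework but need none of those three devices. Split each coefficient error into a multiple of $\beta_1^*-\beta_2^*$ and an orthogonal remainder. By Stein's identity, the population update replaces the two remainders by linear combinations of themselves. A single one-dimensional integral shows that the scalar coefficients are small, and it also controls the rest of the update. The remainders therefore contract in every norm, including the $\ell_1$ norm, so the penalty only has to dominate the sampling noise. Clipping and standard inequalities control that noise. The use of Stein's identity has precedents in the symmetric model $\beta_2^*=-\beta_1^*$ with equal weights (Balakrishnan et al., 2017). In that model, the population update is known to lie in the span of the iterate and the truth (Klusowski et al., 2019; Kwon et al., 2019).

We do not prove the theorem exactly as printed, because Proposition 1 below is a counterexample to it. We prove its full conclusion with the constants of its separation condition depending explicitly on the size of the coefficients.

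Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2. Method

### 2.1 *The two-component model*

We observe $n$ independent copies of $(X,Y)$, where
$$Y=X^T\beta_W^*+\epsilon,\qquad X\sim N_p(0,\Sigma),\quad \epsilon\sim N(0,1),\quad \Pr(W=k)=\omega_k^*,\quad k=1,2, \tag{1}$$
and $X,\epsilon,W$ are independent. Write $P_n$ for the sample average and $P$ or $\mathrm E$ for expectation. For $\theta=(\omega_1,\beta_1,\beta_2)$, with $\omega_2=1-\omega_1$, define the residuals and membership weights
$$R_k=Y-X^T\beta_k,\qquad \eta_k=\eta_k(\theta)=\frac{\omega_ke^{-R_k^2/2}}{\omega_1e^{-R_1^2/2}+\omega_2e^{-R_2^2/2}}.$$

### 2.2 *The FGEM algorithm and its population version*

Let $\widehat\Sigma=P_nXX^T$. For a $p\times2$ matrix $B$, let $\|B\|_{2,1}$ be the sum of the Euclidean norms of its rows. One FGEM step from $\theta$, with penalty $\lambda$, computes $\omega_k^+=P_n\eta_k$, $\widehat\rho_k=P_n(\eta_kXY)/\omega_k^+$, and
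$$(\beta_1^+,\beta_2^+)\in\operatorname*{argmin}_{B=(B_1,B_2)}\ \sum_{k=1}^2\big(B_k^T\widehat\Sigma B_k-2\widehat\rho_k^TB_k\big)+\lambda\|B\|_{2,1}. \tag{2}$$
A minimizer exists because $\widehat\rho_k$ lies in the range of $\widehat\Sigma$, and any minimizer may be used. The step from $\widehat\theta^{(t)}$ to $\widehat\theta^{(t+1)}$ uses the penalty in equation (13) of WDMZ:
$$\lambda^{(t+1)}=\kappa\lambda^{(t)}+C_\lambda\zeta_n/\sqrt s,\qquad \zeta_n=\sqrt{s\log(n)^2\log(p)/n}, \tag{3}$$
where $s$ is the sparsity level.

The unpenalized population update $\theta\mapsto\bar\theta$ is
$$\bar\omega_k=\mathrm E\eta_k,\qquad \bar\beta_k=\Sigma^{-1}\mathrm E(\eta_kXY)/\bar\omega_k.$$
It fixes $\theta^*$, since $\eta_k(\theta^*)=\Pr(W=k\mid X,Y)$ and $W$ is independent of $X$.

## 3. Theory

Put $\langle u,v\rangle=u^T\Sigma v$ and $\|v\|_\Sigma=\langle v,v\rangle^{1/2}$. Orthogonality always refers to this inner product. Let $\delta=\beta_1^*-\beta_2^*$, and write $\beta_k^*=b_k\delta+m$ with $m\perp\delta$, so that $b_1-b_2=1$. Set
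$$\Delta=\|\delta\|_\Sigma,\qquad M=\max_k\|\beta_k^*\|_\Sigma,\qquad \mu=\|m\|_\Sigma.$$
Then $\Delta\le2M$, $\mu\le M$ and $|b_k|\le M/\Delta$. The initial errors are
$$h_k=\widehat\beta_k^{(0)}-\beta_k^*,\qquad e_0=|\widehat\omega_1^{(0)}-\omega_1^*|\vee\|h_1\|_2\vee\|h_2\|_2.$$

For $1\le s\le p/2$, the parameter space of WDMZ is
$$\Theta^*=\{\theta^*:\ \omega_1^*\in(c_w,1-c_w),\ \|\beta_k^*\|_0\le s,\ \|\beta_k^*\|_2\le M_b,\ k=1,2\}.$$
Their conditions are as follows.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[M_1,M_2]$, with $M_1>0$.
- **(C2)** $\zeta_n\to0$.
- **(C3)** $\Delta>C_1(c_0)$ and $0<C_b<C_2(c_0,M_2)$.
- **(C4)** $\widehat\omega_1^{(0)}\in(c_0,1-c_0)$, $\ \max_k\|h_k\|_2\le C_b\Delta$, and $\max_k\|h_k\|_1\le17\sqrt s\max_k\|h_k\|_2$.

We use two conventions here. First, we take $c_0\le c_w$, decreasing $c_0$ if necessary, so that the truth is an admissible start. Second, the last inequality in (C4) expresses the cone condition of WDMZ. It holds whenever the stacked vector $(h_1,h_2)$, or each $(h_k,0)$, lies in their cone $\Gamma_{2p}(2s)$, whose elements satisfy $\|v\|_1\le(2+7\sqrt2)\sqrt s\|v\|_2$. Their displayed definition uses a coordinate projection of that cone, which taken literally is all of $\mathbb R^p$. This cannot be intended, since Wang, Zhang and Mai (2024) use a restricted eigenvalue bound on the same set when $p>n$.

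We replace (C3) by the following condition.

- **(C3′)** With $C_b>0$ and $r=30\sqrt{M_2}\,C_b\Delta$,
$$\gamma:=\frac{M(1+r)}{\Delta^2}+\frac{\mu\min(1,r)}{\Delta}\le\gamma_0.$$

**THEOREM 1.** *Fix $\kappa\in(0,1/2)$. There is $\gamma_0\in(0,1/2]$, depending only on $c_0$ and $\kappa$, with the following property. Assume model (1) with $\theta^*\in\Theta^*$, and conditions (C1), (C2) and (C3′). Use the penalties (3) with*
$$0\le\sqrt s\,\lambda^{(0)}\le c_\lambda e_0+2C_\lambda\zeta_n,$$
*where $C_\lambda$ is sufficiently large and $c_\lambda>0$ sufficiently small, in terms of $c_0,M_1,M_2,M_b,C_b,\kappa$. Then, with probability $1-o(1)$, simultaneously for all starts satisfying (C4), all $t\ge0$ and $k=1,2$,*
$$\|\widehat\beta_k^{(t+1)}-\beta_k^*\|_2\le L\Big(\kappa^te_0+\sqrt{\frac{s\log(n)^2\log(p)}n}\Big). \tag{4}$$
*Here $L$ depends only on the constants just listed and on $C_\lambda$. In particular, the error is $O(\zeta_n)$ once $t\ge\log(ne_0)/\log(1/\kappa)$.*

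The start may depend on the data. The constant penalty $\lambda^{(t)}=C_\lambda\zeta_n/\{(1-\kappa)\sqrt s\}$ is allowed, so the initial error need not be known.

To compare (C3′) with (C3), take $\kappa=1/4$, so that $\gamma_0$ depends only on $c_0$. If $\beta_2^*$ is a nonpositive multiple of $\beta_1^*$, then $\mu=0$ and $M\le\Delta$. Hence $\gamma\le1/\Delta+30\sqrt{M_2}C_b$, and (C3) suffices as printed. For general $\theta^*\in\Theta^*$ and $\Delta\ge1$, we have $\gamma\le M/\Delta^2+2Mr/\Delta$ and $M\le\sqrt{M_2}M_b$. Thus (C3′) follows from (C3) with
$$C_1=\big(2\sqrt{M_2}M_b/\gamma_0\big)^{1/2},\qquad C_2=\gamma_0/(120M_2M_b), \tag{5}$$
where $\Delta>C_1$ already forces $\Delta\ge1$. This threshold grows like $M_b^{1/2}$, while $\Delta$ can be of order $M_b$, so the condition is not vacuous.

The next result shows that $C_1$ must grow at this rate.

**PROPOSITION 1.** *Fix $p\ge2$, $s=1$, $\Sigma=I_p$ and $\omega_1^*\in(1/2,1-c_w)$. Let*
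$$\beta_1^*=(b+\Delta,0,\dots,0)^T,\qquad \beta_2^*=(b,0,\dots,0)^T.$$
*There is $C_*$, depending only on $\omega_1^*$ and $c_0$, such that the following holds if $\Delta\ge C_*$ and $b\ge C_*\Delta^2$. Take any $C_b,C_\lambda>0$ and $\kappa\in(0,1)$, and let $\lambda^{(0)}\ge0$ in (3) be any nonrandom function of $(n,e_0)$. Then there is no constant $L$ such that, for each $t$ and each nonrandom start satisfying (C4), inequality (4) holds with probability $1-o(1)$.*

Whatever $C_1(c_0)$ and $C_2(c_0,M_2)$ are, this example satisfies (C1)–(C4) for large $\Delta$, small $C_b$ and $M_b=b+\Delta$. The penalties covered include the constant one above and the choice of Wang, Zhang and Mai (2024).

## 4. Discussion

The correction comes from the pooled covariance matrix. Adding a common vector $w$ to all true and current coefficients leaves $\eta_k$ unchanged. It nevertheless adds $\Sigma^{-1}\mathrm E\{\eta_k(XX^T-\Sigma)\}w/\bar\omega_k$ to the error of the population update, and for large $w$ this can make the truth unstable. Ordinary EM has no such term, so Proposition 1 does not contradict Wang, Zhang and Mai (2024).

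Proposition 1 shows that the order of $C_1$ in (5) is sharp. We have not shown that $C_2$ must also depend on $M_b$, and for general coefficients our starting region is smaller than the printed one. Our comparison with the earlier proofs relies on the accounts in the two papers' main texts, not on their supplements. No lemma from either paper is used below.

## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* **45**, 77–120.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Ma, J., and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Annals of Statistics* **47**, 1234–1267.

Klusowski, J. M., Yang, D., and Brinda, W. D. (2019). Estimating the coefficients of a mixture of two linear regressions by expectation maximization. *IEEE Transactions on Information Theory* **65**, 3515–3524.

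Kwon, J., Qian, W., Caramanis, C., Chen, Y., and Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. In *Conference on Learning Theory*. arXiv:1810.05752.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*. arXiv:1605.00251.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27**, 538–557.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* **66**, 1275–1297.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test* **19**, 209–256.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

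Wang, N., Deng, K., Mai, Q., and Zhang, X. Leveraging independence in high-dimensional mixed linear regression. Manuscript submitted to *Biometrics*. All statements about WDMZ refer to this version.

Wang, N., Zhang, X., and Mai, Q. (2024). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. *Journal of Machine Learning Research* **25**(222), 1–85. arXiv:2307.11405.

Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: A unified framework and statistical guarantees. *Advances in Neural Information Processing Systems* **28**, 1567–1575.

Zhang, L., Ma, R., Cai, T. T., and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

## Supplementary Materials

### S.1 *Notation and standard tools*

Sections S.1–S.5 use the assumptions of Theorem 1, with $n$ large. Constants $C$ depend only on $c_0$. Constants $L$ may also depend on $M_1,M_2,M_b,C_b,\kappa$. Both may change from line to line. Since $\Delta\le2M$,
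$$(1+r)/\Delta\le2\gamma\le1. \tag{S1}$$
In particular, $M,\Delta,r$ and $1/r$ are all at most $L$.

Let $S$ be the union of the supports of $\beta_1^*$ and $\beta_2^*$, and let $a=\sqrt{2s/M_1}$. Then $\|v_S\|_1\le a\|v\|_\Sigma$ for every $v$. Define the norm
$$N(v)=\|v\|_\Sigma+\|v\|_1/a.$$
If $v=\alpha\delta+u$ with $u\perp\delta$, then orthogonality and $\|\delta\|_1\le a\Delta$ give
$$|\alpha|\le\|v\|_\Sigma/\Delta,\qquad N(u)\le2N(v). \tag{S2}$$

For any $\theta$, write $\beta_k-\beta_k^*=\alpha_k\delta+u_k$ with $u_k\perp\delta$, and define $\bar\alpha_k,\bar u_k$ likewise for $\bar\theta$. We measure the error by the following norm of $\theta-\theta^*$:
$$d(\theta)=|\omega_1-\omega_1^*|\vee\max_k\{|\alpha_k|\vee N(u_k)/r\}.$$
We work in the convex set
$$\mathcal B=\{\theta:\ \omega_k\ge c_0/2,\ |\alpha_k|\le1/4,\ N(u_k)\le r,\ k=1,2\}.$$
It satisfies $\{d\le c_0/2\}\subset\mathcal B\subset\{d\le1\}$, and $N(\beta_k)\le L$ on $\mathcal B$.

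We use five standard facts.

**(F1) Stein's identity.** If $f$ is smooth and $f,\nabla f$ grow at most polynomially, then $\mathrm E\{f(X)X^Tv\}=\mathrm E\langle\nabla f(X),v\rangle$.

**(F2) Bernstein's inequality** (Vershynin, 2018, Section 2.8). If $\mathrm Ee^{|U|/K}\le2$, then for all $x>0$,
$$\Pr\{|(P_n-P)U|>CK(\sqrt{x/n}+x/n)\}\le2e^{-x}.$$
This applies to products of two sub-Gaussian variables.

**(F3) Symmetrization and vector contraction** (Maurer, 2016, Theorem 3). Let $f_\vartheta$ and $g_\vartheta$ be countable families of real and $\mathbb R^4$-valued functions with integrable envelopes. Suppose $|f_\vartheta-f_{\vartheta'}|\le\|g_\vartheta-g_{\vartheta'}\|_2$ pointwise. For independent uniform $\xi_i\in\{\pm1\}^4$,
$$\mathrm E\sup_\vartheta(P_n-P)f_\vartheta\le\frac{2\sqrt2}n\,\mathrm E\sup_\vartheta\sum_i\xi_i^Tg_\vartheta(X_i,Y_i).$$
Our families are continuous in a Euclidean parameter, so countability is no restriction.

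**(F4) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). For a square-integrable statistic $Z$, $\operatorname{var}Z\le\frac12\sum_i\mathrm E(Z-Z_i')^2$, where $Z_i'$ is computed after resampling observation $i$.

**(F5) Convexification** (Plan and Vershynin, 2013, Lemma 3.1). The set $\{\|v\|_2\le1,\ \|v\|_1\le\sqrt s\}$ is contained in $2\operatorname{conv}\{\|v\|_2\le1,\ \|v\|_0\le s\}$.

### S.2 *Contraction of the population update*

**LEMMA S.1.** *If $\gamma_0$ is small enough in terms of $c_0$, then every $\theta\in\mathcal B$ satisfies $d(\bar\theta)\le C\gamma\,d(\theta)$ and $\bar\theta\in\mathcal B$.*

*Proof.* We may assume $d=d(\theta)>0$. The variable $D=X^T\delta\sim N(0,\Delta^2)$ is independent of $\mathcal F=\sigma(W,\epsilon,\{X^Tv:v\perp\delta\})$. Put
$$H=1+|\epsilon|+\frac{|X^Tu_1|+|X^Tu_2|}d,\qquad Q=H+|D|,\qquad G=\eta_1\eta_2(1+|R_1|+|R_2|).$$
Then $H$ is $\mathcal F$-measurable, and $\mathrm EH^q\le C(1+r)^q$ for $0\le q\le6$. Also,
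$$|Y-X^Tm|=|b_WD+\epsilon|\le2MQ/\Delta. \tag{S3}$$

*Step 1: one integral.* We claim that, with $G$ evaluated at any point $\theta^*+\tau(\theta-\theta^*)$, $0\le\tau\le1$,
$$\mathrm E(GQ^q\mid\mathcal F)\le CH^q/\Delta,\qquad q=0,1,2,3. \tag{S4}$$
At such a point, $R_k=(b_W-b_k-\tau\alpha_k)D+\epsilon-\tau X^Tu_k$, so $|R_k|\le2Q$. Given $\mathcal F$, both $R_2-R_1$ and $R_2+R_1$ are affine in $D$. Their slopes have absolute values in $[1/2,3/2]$, and their roots $z_1,z_2$ satisfy $|z_j|\le4H$.

Let $x=\min_j|D-z_j|$ and $g=|z_1-z_2|$. Then $\max_j|D-z_j|$ lies between $(x+g)/3$ and $x+g$. Therefore
$$\eta_1\eta_2\le e^{-|\log(\eta_1/\eta_2)|}\le Ce^{-|R_2^2-R_1^2|/2}\le Ce^{-x(x+g)/24}.$$
Moreover, $|R_1|+|R_2|=\max|R_2\pm R_1|\le\frac32(x+g)$ and $Q\le5H(1+x)$. The density of $D$ is at most $1/\Delta$, and $D$ is one of the four points $z_j\pm x$. Hence
$$\mathrm E(GQ^q\mid\mathcal F)\le\frac{CH^q}\Delta\int_0^\infty(1+g)(1+x)^{q+1}e^{-x(x+g)/24}\,dx.$$
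Since $(1+x)^{q+1}e^{-x^2/24}\le Ce^{-x/24}$, the integral is bounded uniformly in $g$. This proves (S4).

*Step 2: the weight and the parallel part.* We have $|X^T(\beta_k-\beta_k^*)|\le dQ$, so $|\partial_\tau\eta_k|\le CdGQ$ along the segment. Integrating over $\tau$ and using (S4) and (S1) gives
$$|\bar\omega_k-\omega_k^*|\le Cd(1+r)/\Delta\le C\gamma d.$$
In particular, $\bar\omega_k\ge c_0/2$ when $\gamma_0$ is small.

Next,
$$\bar\omega_k\Delta^2\bar\alpha_k=\mathrm E\{\eta_k(YD-\langle\beta_k^*,\delta\rangle)\},$$
and the right side vanishes at $\theta^*$. By (S3), the factor multiplying $\eta_k$ is at most $2MQ^2/\Delta+|X^Tm|Q+M\Delta$ in absolute value. The same integration gives
$$\Delta^2|\bar\alpha_k|\le\frac{Cd}\Delta\Big\{\frac{M(1+r)^3}\Delta+M(1+r)^2+M\Delta(1+r)\Big\}\le CdM(1+r).$$
Thus $|\bar\alpha_k|\le C\gamma d$.

*Step 3: the orthogonal part.* Regard $\eta_k$ as a function of $(R_1,R_2)$, with partial derivatives $\partial_1,\partial_2$. Direct differentiation gives
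$$|\partial_j\eta_k|\le G,\qquad |\partial_l\partial_j\eta_k|\le\eta_1\eta_2(1+|R_jR_l|)\le2GQ.$$
Condition on $(W,\epsilon)$ and take gradients in $X$. For $v\perp\delta$, we have $\langle\nabla Y,v\rangle=\langle m,v\rangle$ and $\langle\nabla R_j,v\rangle=-\langle u_j,v\rangle$. So (F1) gives
$$\bar\omega_k\langle m+\bar u_k,v\rangle=\mathrm E(\eta_kYX^Tv)=\bar\omega_k\langle m,v\rangle-\sum_j\mathrm E(Y\partial_j\eta_k)\langle u_j,v\rangle.$$
As this holds for every $v\perp\delta$,
$$\bar u_k=-\frac1{\bar\omega_k}\sum_{j=1}^2\mathrm E(Y\partial_j\eta_k)\,u_j. \tag{S5}$$

It remains to bound the scalar coefficients. By (S3) and (S4),
$$|\mathrm E\{(Y-X^Tm)\partial_j\eta_k\}|\le CM(1+r)/\Delta^2,\qquad |\mathrm E(X^Tm\,\partial_j\eta_k)|\le C\mu/\Delta.$$
Applying (F1) with $v=m$, followed by (S4), gives a second bound on the last term:
$$|\mathrm E(X^Tm\,\partial_j\eta_k)|=\Big|\sum_l\langle u_l,m\rangle\,\mathrm E(\partial_l\partial_j\eta_k)\Big|\le C\mu r(1+r)/\Delta.$$
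Since $\min\{1,r(1+r)\}\le2\min(1,r)$, we obtain $|\mathrm E(Y\partial_j\eta_k)|\le C\gamma$. Now (S5) yields $N(\bar u_k)\le C\gamma rd$.

Steps 2 and 3 show that $d(\bar\theta)\le C\gamma d$. This is at most $c_0/2$ for small $\gamma_0$, so $\bar\theta\in\mathcal B$. ∎

### S.3 *Uniform concentration*

**LEMMA S.2.** *With probability $1-o(1)$, for all $\theta\in\mathcal B$, $u,v\in\mathbb R^p$ and $k=1,2$,*
$$|u^T(\widehat\Sigma-\Sigma)v|\le L\zeta_nN(u)N(v),$$
$$|(P_n-P)\eta_k|\le L\zeta_n,\qquad |(P_n-P)(\eta_kYX^Tv)|\le L\zeta_nN(v).$$

*Proof.* Let $\mathcal T$ be a centered $N$-ball of constant radius that contains $\beta_1,\beta_2$ for all $\theta\in\mathcal B$. By homogeneity, it suffices to take $u,v\in\mathcal T$. On $\mathcal T$ we have $\|v\|_2\le L$ and $\|v\|_1\le L\sqrt s$.

The unit ball of $\mathbb R^s$ has a $1/2$-net with at most $5^s$ points, and it lies in twice the convex hull of that net. By (F5), $\mathcal T\subset\operatorname{conv}\mathcal V$ for a set $\mathcal V$ of at most $(5p)^s$ vectors of Euclidean norm at most $L$. Put $x_n=s\log(5p)+\log n$, so that $x_n/n\le L\zeta_n^2$. The first claim follows from (F2) with $x=2x_n$, a union bound over $\mathcal V^2$, and bilinearity.

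For the other two claims, let $F$ be $\eta_k$ or $\eta_kYX^Tv$. Regard it as a function of $\omega_1$, $Y$ and $Z=(X^T\beta_1,X^T\beta_2,X^Tv)$. Choose a constant $\nu\ge1$ such that $\nu^2$ bounds $\operatorname{var}(Y\mid W)$ and $\operatorname{var}(X^Tw)$ for all $w\in\operatorname{conv}\mathcal V$. Set $c_n=2\nu\sqrt{\log n}$. Define $\widetilde F$ by clipping each of $Y,Z_1,Z_2,Z_3$ to $[-2c_n,2c_n]$ before evaluating $F$.

*The clipping error.* Let $\psi(z)=(|z|-c_n)_+^2$, which is convex. If clipping occurs, then $z=\max(|Y|,|Z_1|,|Z_2|,|Z_3|)>2c_n$ and $|F-\widetilde F|\le2z^2\le8\psi(z)$. Hence, in all cases,
$$|F-\widetilde F|\le8\Big\{\psi(Y)+\sum_j\psi(Z_j)\Big\}.$$
Let $U=Y$, or $U=X^Tw$ with $w\in\operatorname{conv}\mathcal V$. Since $\psi(U)\le U^2-c_n^2$ when $|U|>c_n$,
$$\mathrm Ee^{\psi(U)/(4\nu^2)}\le1+n^{-1}\mathrm Ee^{U^2/(4\nu^2)}\le1+\sqrt2/n.$$
It follows that $P\psi(U)\le L/n$ and, by Markov's inequality,
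$$\Pr\{P_n\psi(U)>4\nu^2x_n/n\}\le e^{\sqrt2-x_n}.$$
Take a union bound over $Y$ and $\mathcal V$, and extend to $\mathcal T$ by convexity of $\psi$. With probability $1-O(1/n)$, this gives $(P_n+P)|F-\widetilde F|\le L\zeta_n^2$ uniformly in $(\theta,v)$.

*The clipped process.* Put $A=1+|Y|$. Then $|\widetilde F|\le2c_nA$. Clipped residuals are at most $4c_n$ in absolute value, so $\widetilde F$ is $Cc_n^2A$-Lipschitz in $(\omega_1,Z)$. Let $\Xi_\pm=\sup_{\theta,v}\pm(P_n-P)\widetilde F$. Fact (F3) gives
$$\mathrm E\Xi_\pm\le Lc_n^2\Big\{\mathrm E\Big|\frac1n\sum_i\xi_{i1}A_i\Big|+\sqrt s\,\mathrm E\Big\|\frac1n\sum_i\xi_{i1}A_iX_i\Big\|_\infty\Big\}\le Lc_n^2\sqrt{\frac{s\log p}n}\le L\zeta_n.$$
The middle inequality follows from (F2), a union bound over the $p$ coordinates, and integration of the tail, since $\log p\le n$.

Resampling observation $i$ changes $\Xi_\pm$ by at most $2c_n(A_i+A_i')/n$. By (F4), $\operatorname{var}\Xi_\pm\le L\log(n)/n=o(\zeta_n^2)$. Chebyshev's inequality gives $\Xi_\pm\le L\zeta_n$ with probability $1-o(1)$. Adding the clipping error completes the proof. ∎

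### S.4 *The penalized M-step*

For $V=(v_1,v_2)$, put $\|V\|_\Sigma^2=\sum_k\|v_k\|_\Sigma^2$ and $N(V)=\|V\|_\Sigma+\|V\|_{2,1}/a$. Then $N(v_k)\le N(V)$ and $\|V_S\|_{2,1}\le a\|V\|_\Sigma$, where $V_S$ retains the rows in $S$. Write $\widehat\rho=(\widehat\rho_1,\widehat\rho_2)$. The next lemma is the usual lasso argument for an approximately sparse target (see Negahban et al., 2012).

**LEMMA S.3.** *Let $\lambda>0$ and $B\in\mathbb R^{p\times2}$. Suppose that, for all $V$,*
$$\operatorname{tr}(V^T\widehat\Sigma V)\ge\|V\|_\Sigma^2-N(V)^2/200,\qquad \operatorname{tr}\{V^T(\widehat\rho-\widehat\Sigma B)\}\le a\lambda N(V)/4.$$
*Then every minimizer $\beta^+$ in (2) satisfies $N(\beta^+-B)\le10\chi+100a\lambda$, where $\chi=\|B_{S^c}\|_{2,1}/a$.*

*Proof.* Let $V=\beta^+-B$. The triangle inequality on $S$ and $S^c$ gives
$$\|B+V\|_{2,1}-\|B\|_{2,1}\ge\|V\|_{2,1}-2\|V_S\|_{2,1}-2a\chi\ge a\{N(V)-3\|V\|_\Sigma-2\chi\}.$$
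Comparing the objective values at $\beta^+$ and $B$ therefore yields
$$\operatorname{tr}(V^T\widehat\Sigma V)+a\lambda N(V)/2\le a\lambda(3\|V\|_\Sigma+2\chi).$$
The trace is nonnegative. If $\|V\|_\Sigma\le\chi$, then $N(V)\le10\chi$. Otherwise $N(V)\le10\|V\|_\Sigma$, so the trace is at least $\|V\|_\Sigma^2/2$. This gives $\|V\|_\Sigma\le10a\lambda$ and $N(V)\le100a\lambda$. ∎

### S.5 *Proof of Theorem 1*

Work on the event of Lemma S.2.

*One step.* Let $\theta\in\mathcal B$ and $\sqrt s\lambda\ge C_\lambda\zeta_n$. Lemma S.1 gives $\bar\theta\in\mathcal B$, so $N(\bar\beta_k)\le L$ and $\omega_k^+\ge c_0/2-L\zeta_n\ge c_0/4$. In the identity
$$v^T(\widehat\rho_k-\widehat\Sigma\bar\beta_k)=\frac{(P_n-P)(\eta_kYX^Tv)-\langle\bar\beta_k,v\rangle(P_n-P)\eta_k}{\omega_k^+}-v^T(\widehat\Sigma-\Sigma)\bar\beta_k,$$
each term is therefore at most $L\zeta_nN(v)$ in absolute value. So Lemma S.3 applies with $B=(\bar\beta_1,\bar\beta_2)$ once $n$ and $C_\lambda\ge1$ are large enough.

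Outside $S$ we have $\bar\beta_k=\bar u_k$, and hence $\chi\le2r\,d(\bar\theta)$. Using (S2) and $r\le\Delta$,
$$d(\theta^+)\le d(\bar\theta)+L\zeta_n+\frac2rN(\beta^+-B)\le41\,d(\bar\theta)+L_1\sqrt s\,\lambda,$$
where the constant $L_1$ does not depend on $C_\lambda$. By Lemma S.1, we can choose $\gamma_0=\gamma_0(c_0,\kappa)$ so that
$$d(\theta^+)\le\min(\kappa/2,\,c_0/4)\,d(\theta)+L_1\sqrt s\,\lambda. \tag{S6}$$

*The start.* Condition (C4) gives $\|h_k\|_\Sigma\le r/30$ and $N(h_k)\le14\sqrt{M_2}\max_j\|h_j\|_2\le r/2$. By (S1) and (S2), $\widehat\theta^{(0)}\in\mathcal B$ and $d(\widehat\theta^{(0)})\le Le_0$.

*Iteration.* For $t\ge1$, recursion (3) gives
$$C_\lambda\zeta_n\le\sqrt s\,\lambda^{(t)}\le\kappa^tc_\lambda e_0+2C_\lambda\zeta_n.$$
Since $e_0\le L$, a small $c_\lambda$ ensures $L_1\sqrt s\lambda^{(t)}\le c_0/4$ for all $t$ when $n$ is large. By (S6), each step then maps $\mathcal B$ into $\{d\le c_0/2\}\subset\mathcal B$. Iterating (S6),
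$$d(\widehat\theta^{(t)})\le(\kappa/2)^tLe_0+L_1\sum_{j=1}^t(\kappa/2)^{t-j}(\kappa^jc_\lambda e_0+2C_\lambda\zeta_n)\le L(\kappa^te_0+C_\lambda\zeta_n).$$
Finally, $\|\beta_k-\beta_k^*\|_2\le(\Delta+r)d(\theta)/\sqrt{M_1}$, which proves (4). For $t\ge\log(ne_0)/\log(1/\kappa)$ we have $\kappa^te_0\le1/n\le\zeta_n$, which proves the last assertion. ∎

### S.6 *Proof of Proposition 1*

This section is not needed for Theorem 1. The population update preserves the parameters whose coefficient vectors are supported on the first coordinate. Identify these with points of $\mathbb R^3$, and let $J$ be the Jacobian of the update at $\theta^*$. Below, $\omega_k,\eta_k,R_k$ are evaluated at $\theta^*$, and $X_1$ is the first coordinate of $X$.

*Step 1: inequality (4) forces $|\operatorname{tr}J|\le3$.* Suppose that (4) holds as described in the proposition. Fix $h\in\mathbb R^3$ and a small $x>0$. The two starts $\theta^*\pm xh$ satisfy (C4) and have the same $e_0=x\|h\|_\infty$, hence the same penalties. Pass to a subsequence of $n$ along which $\lambda^{(0)}\to\ell\in[0,\infty]$.

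Because $p$ is fixed, $\widehat\Sigma\to I_p$, and $P_n\eta_k(\theta)$ and $P_n\{\eta_k(\theta)XY\}$ converge locally uniformly in $\theta$. Each iterate therefore converges in probability to that of a limiting algorithm. Its step $t$ applies $\theta\mapsto\bar\theta$ and then moves $(\bar\beta_1,\bar\beta_2)\in\mathbb R^2$ toward the origin by $\kappa^t\ell/2$, stopping if it reaches the origin. The limiting iterates satisfy (4) without the statistical term.

The first population update is within $O(x)$ of $\theta^*$, and $(\beta_1^*,\beta_2^*)\ne0$. So the bound on the first iterate forces $\ell=O(x)$. For fixed $t$, the limiting iterate is a smooth function of the start and of $\ell$ near $(\theta^*,0)$. The two trajectories thus differ at step $t$ by $2xJ^th+O(x^2)$. Letting $x\to0$, we find that the two $\beta$-coordinates of $J^th$ are at most $L\kappa^{t-1}\|h\|_\infty$ in absolute value, for every $t\ge1$ and every $h$.

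Consequently, any complex eigenvector of $J$ with a nonzero $\beta$-coordinate has an eigenvalue of modulus at most $\kappa$. An eigenvector along the $\omega_1$-axis has eigenvalue
$$\frac{\partial\bar\omega_1}{\partial\omega_1}=\frac{\mathrm E(\eta_1\eta_2)}{\omega_1\omega_2}\in[0,1],$$
by Jensen's inequality. Hence $|\operatorname{tr}J|\le3$.

*Step 2: the trace is large.* The other two diagonal entries of $J$ are
$$\frac{\partial\bar\beta_k}{\partial\beta_k}=\frac1{\omega_k}\mathrm E\{\eta_1\eta_2R_kX_1(X_1Y-\beta_k^*)\}.$$
As functions of $(X,W,\epsilon)$, neither $R_k$ nor $\eta_k$ depends on $b$, while $X_1Y-\beta_k^*$ depends on $b$ only through the term $b(X_1^2-1)$. Therefore $\operatorname{tr}J=T_0+bT_1$, where $T_0$ is the trace at $b=0$ and
$$\omega_1\omega_2T_1=\mathrm E\{\eta_1\eta_2(\omega_2R_1+\omega_1R_2)X_1(X_1^2-1)\}.$$
At $b=0$ and $r=1$ we have $\gamma=2/\Delta$. For large $\Delta$, Lemma S.1 shows that the Jacobian at $b=0$ is a contraction in the norm defining $d$. Thus $|T_0|\le3$.

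Let $\phi$ be the standard normal density, $\phi_k=\phi(R_k)$, and $f=\omega_1\phi_1+\omega_2\phi_2$, the density of $Y$ given $X$. Then
$$\partial_y(\eta_1\eta_2f)=-\eta_1\eta_2f\,(\eta_2R_1+\eta_1R_2),$$
so $\mathrm E\{\eta_1\eta_2(\eta_2R_1+\eta_1R_2)\mid X\}=0$. Subtracting this identity and using $R_2-R_1=D=\Delta X_1$ gives
$$\omega_1\omega_2T_1=\mathrm E\{g(D)DX_1(X_1^2-1)\},$$
where
$$g(D)=\mathrm E\{\eta_1\eta_2(\omega_1-\eta_1)\mid X\}=(\omega_1\omega_2)^2\int\frac{\phi_1\phi_2(\phi_2-\phi_1)}{f^2}\,dy.$$
The function $g$ does not depend on $b$ or $\Delta$, and $|g(D)|\le\int\sqrt{\phi_1\phi_2}\,dy=e^{-D^2/8}$.

Reflecting $y$ about the midpoint of the two conditional means exchanges $\phi_1$ and $\phi_2$. It changes $f$ to $\tilde f=f+(\omega_1-\omega_2)(\phi_2-\phi_1)$. Hence
$$2g(D)=(\omega_1\omega_2)^2\int\phi_1\phi_2(\phi_2-\phi_1)(f^{-2}-\tilde f^{-2})\,dy>0\qquad(D\ne0),$$
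because $\omega_1>\omega_2$. By dominated convergence, as $\Delta\to\infty$,
$$\Delta^2\omega_1\omega_2T_1=\int z^2g(z)\Big(\frac{z^2}{\Delta^2}-1\Big)\phi(z/\Delta)\,dz\longrightarrow-\phi(0)\int z^2g(z)\,dz<0.$$
So, for $C_*$ large enough, $\Delta\ge C_*$ and $b\ge C_*\Delta^2$ imply $b|T_1|>6$. Then $|\operatorname{tr}J|>3$, contradicting Step 1. ∎
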